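\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\def\la{\lambda}
\def\bra{\langle}
\def\ket{\rangle}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\SS{\mathbb{S}}
\def\cX{\mathcal{X}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}

\numberwithin{equation}{section}

\title[Identifiability of the metric]{Identifiability of the metric from
determinantal point processes on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $(M,g)$ be a closed connected Riemannian manifold of dimension at
least two, and let $\cX_\la$ be the determinantal point process given by
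the spectral projection of $-\Delta_g$ for the interval $[0,\la^2]$. We
ask which smooth metrics on $M$ produce exactly the same process. For
each single $\la$ beyond a threshold depending on $g$, we show that the
set of these metrics injects into the finite-dimensional space of Killing
$2$-tensors of $g$. For surfaces the answer is complete: for large $\la$,
the law of $\cX_\la$ determines $g$ up to a constant factor if and only
if $g$ is not flat.
\end{abstract}
\maketitle

\section{Introduction}
Throughout the paper, $M$ is a closed connected smooth manifold of
dimension $m\ge2$, and all metrics are smooth. Given a Riemannian metric
$g$, let $\phi_0,\phi_1,\dots$ be real eigenfunctions of the
Laplace-Beltrami operator $\Delta=\Delta_g$ forming an orthonormal basis
of $L^2(M,\vol_g)$, with $-\Delta\phi_j=\la_j^2\phi_j$ and
$0=\la_0<\la_1\le\cdots$. The kernel
\[
 E_\la(x,y)=\sum_{\la_j\le\la}\phi_j(x)\phi_j(y)
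\]
is that of the orthogonal projection onto a finite-dimensional space
$W_{\le\la}$. We write $\cX^g_\la$ for the determinantal point process
(DPP) whose correlation functions with respect to $\vol_g$ are
$\det(E_\la(x_i,x_j))_{i,j=1}^n$.

Katori and Shirai \cite{KS22} proved that $\cX^g_\la$, magnified by $\la$
around a point $p$, converges as $\la\to\infty$ to a universal DPP. In
coordinates orthonormal for $g_p$, its kernel is
\begin{equation}\label{eq:limit}
 K^{(m)}(x-y)=\frac1{(2\pi)^m}\int_{|\xi|<1}e^{i(x-y)\cdot\xi}\,d\xi .
\end{equation}
One can read $g_p$ from this limit, so the whole family of laws of
$\cX^g_\la$, $\la>0$, determines $g$. In this paper we ask whether the law
of \emph{one} of these processes, which has only finitely many points,
already determines $g$ exactly.

We use $g$ to identify symmetric $2$-tensors with symmetric endomorphisms
of $TM$, so that $g$ becomes the identity $I$. Another metric $g'$ is
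encoded by the positive definite tensor $A$ with $g'(A\,\cdot,\cdot)=g$.
Set
\[
 \cM_\la=\{A:\ \cX^{g'}_{\la'}\text{ has the same law as }\cX^g_\la
 \text{ for some }\la'\ge0\}.
\]
No bound on $g'$ or $\la'$ is imposed. A rescaling of $g'$ is compensated
by a rescaling of $\la'$, so $\cM_\la$ is a cone. We say that $\cX^g_\la$
\emph{determines the metric} if $\cM_\la=\{cI:c>0\}$. This can fail for
all $\la$.

\begin{ex}\label{ex:fail}
Suppose that $\vol_{g'}$ is a constant multiple of $\vol_g$ and that
$\Delta_{g'}$ commutes with $\Delta_g$. Then the $\phi_j$ can be chosen to
be eigenfunctions of $-\Delta_{g'}$, with eigenvalues
$\int A(\nabla\phi_j,\nabla\phi_j)\,d\vol_g$. If $A$ is close enough to
$I$, depending on $\la$, the eigenvalues with $\la_j\le\la$ stay below all
the others, and so $A\in\cM_\la$. This applies to a flat torus with $A$
constant, to a Riemannian product with one factor rescaled, and to the
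round sphere $\SS^{2k+1}$ with $A=I+sY\otimes Y$, where $Y$ is the Hopf
vector field.
\end{ex}

In these examples $A$ is a \emph{Killing tensor}, which means that
$A(\dot\gamma,\dot\gamma)$ is constant along each geodesic $\gamma$ of
$g$. The Killing $2$-tensors form a finite-dimensional space $\cK$
containing $I$. Let $\Pi$ be the $L^2$-orthogonal projection onto $\cK$.
Our first result says that $\cK$ bounds the ambiguity for every metric.

\begin{thm}\label{thm:main}
For every $(M,g)$ there is $\Lambda$ such that, for each $\la\ge\Lambda$,
the map $\Pi:\cM_\la\to\cK$ is injective. In particular, if $\cK=\R I$,
then $\cX^g_\la$ determines the metric for each $\la\ge\Lambda$.
\end{thm}

The condition $\cK=\R I$ holds for generic metrics \cite{KM16}. It also
holds if the geodesic flow has a dense orbit in the unit sphere bundle,
for instance in negative sectional curvature. When there are more Killing
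tensors, we can say which of them occur under further assumptions.

\begin{thm}\label{thm:einstein}
Assume that one of the following holds:
\begin{enumerate}
\item $m=2$;
\item $g$ is Einstein and has at least one non-periodic geodesic;
\item $g$ is Einstein and homogeneous.
\end{enumerate}
Then, for all sufficiently large $\la$, every $A\in\cM_\la$ is a Killing
tensor with constant determinant, and $\Delta_{g'}$ commutes with
$\Delta_g$. Conversely, for each $\la$, every Killing tensor with constant
determinant that is close enough to $I$ belongs to $\cM_\la$.
\end{thm}

This leads to a complete answer for surfaces at large $\la$.

\begin{thm}\label{thm:surface}
Let $m=2$. If $g$ is not flat, then $\cX^g_\la$ determines the metric for
every sufficiently large $\la$. If $g$ is flat, it does so for no $\la$.
\end{thm}

Thus the harmonic ensemble of large degree on $\SS^2$ comes only from the
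round metric, up to scale, whereas on $\SS^3$ it always comes from Berger
metrics too.

As far as we know, this question has not been studied before. The closest
results are of two kinds. Those of the first kind are asymptotic, like
\cite{KS22}. Eigenfunctions embed $M$ almost isometrically \cite{BBG94},
and a normalization of $d_xd_yE_\la|_{y=x}$ equals $g+O(\la^{-1})$
\cite{Ze09,Po13}. These estimates are not uniform in the metric, so they
do not even imply that the elements of $\cM_\la$ are close to multiples of
$I$. Results of the second kind are exact, but use infinitely many
eigenvalues. Examples are the solutions of Gel'fand's problem on closed
spaces \cite{KKL08,HL26}, and the recovery of a metric with simple
spectrum from $E_\la(x,x)$ for all $x$ and all $\la$ \cite{WWX24}. If
sufficiently many eigenfunctions were given together with their
eigenvalues, one could find $\Delta_g$ by linear algebra. The law of the
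DPP only provides their span, as a space of half-densities.

We therefore study the second order operators which commute with the
single projection $E_\la$. They need not commute with $\Delta$. On the
round sphere, let $v$ be a linear function and let $\nu$ be the mean of
the two eigenvalues of $-\Delta$ on either side of the cutoff. Then
\begin{equation}\label{eq:prolate}
 v(\Delta+\nu)+(\Delta+\nu)v
\end{equation}
commutes with $E_\la$. This is the prolate spheroidal phenomenon of time
and band limiting \cite{GLP82}. In Section~\ref{sec:main} we show that, to
leading order, every commuting operator is the sum of a Killing tensor
part and a part of the form \eqref{eq:prolate}. The only information on
the kernel used there is the convergence to \eqref{eq:limit}, with its
rate. In Section~\ref{sec:surface} we show that the second part can arise
from a metric, on a surface or an Einstein manifold, only if all geodesics
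are periodic.

\section{Determinantal point processes and commuting operators}

The operators $\nabla$ and $\dv$ and all integrals over $M$ refer to $g$.
We put $h=1/\la$ and $E=E_\la$.

\subsection{From the law to the projection}
For a positive definite $A$, let $u=(\det A)^{-1/4}$, so that
$\vol_{g'}=u^2\vol_g$. Multiplication by $u$ is unitary from
$L^2(\vol_{g'})$ to $L^2(\vol_g)$. Since
$\Delta_{g'}=u^{-2}\dv(u^2A\nabla)$, we have
\begin{equation}\label{eq:conj}
 u\Delta_{g'}u^{-1}=\dv(A\nabla)+V(A),
\end{equation}
where, with $s=\log\det A$,
\begin{equation}\label{eq:V}
 V(A)=-\frac{\dv(A\nabla u)}{u}
 =\frac14\dv(A\nabla s)-\frac1{16}A(\nabla s,\nabla s).
\end{equation}

\begin{lem}\label{lem:law}
Let $A\in\cM_\la$, and let $E'$ be the projection defining
$\cX^{g'}_{\la'}$. Then $uE'u^{-1}=E$. In particular $u\in W_{\le\la}$,
and the operator \eqref{eq:conj} commutes with $E$.
\end{lem}

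\begin{proof}
With respect to $\vol_g$, both the operator $uE'u^{-1}$ and the process
$\cX^{g'}_{\la'}$ have the kernel $\tilde E(x,y)=u(x)E'(x,y)u(y)$. The
first two correlation functions give $E(y,y)=\tilde E(y,y)>0$ and
$E(x,y)^2=\tilde E(x,y)^2$. Fix $y$, and put $f=E(\cdot,y)$ and
$\tilde f=\tilde E(\cdot,y)$.

The function $f$ does not vanish to infinite order at any point. Otherwise
so would its components in the eigenspaces, which are linear combinations
of the $\Delta^kf$, and they would all be zero by strong unique
continuation \cite{Ar57}. On the other hand $(f-\tilde f)(f+\tilde f)=0$,
and formal power series form an integral domain. Hence at each point
exactly one of the two factors vanishes to infinite order. This splits $M$
into two disjoint closed sets. Since $M$ is connected and
$(f+\tilde f)(y)>0$, we get $f=\tilde f$. Finally, $u\in W_{\le\la}$
because $E'1=1$.
\end{proof}

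\subsection{Killing tensors}\label{sec:killing}
Let $\Phi_t$ be the Hamiltonian flow of $|\xi|^2/2$ on $T^*M$, and let $X$
be its generator on the unit cosphere bundle $S^*M$. For a symmetric
$2$-tensor $Z$ we have $X(Z(\xi,\xi))=(\cD Z)(\xi,\xi,\xi)$, where $\cD$
is the symmetrized covariant derivative. Thus $\cK=\ker\cD$. The symbol of
$\cD$ multiplies a quadratic form by a nonzero linear form, so it is
injective and $\cD^*\cD$ is elliptic. Inverting $\cD^*\cD$ on $\cK^\perp$,
we obtain a pseudodifferential operator $R$ of order $-1$ with
\begin{equation}\label{eq:R}
 R\cD=1-\Pi .
\end{equation}
We also need the following theorem of Carter.

\begin{thm}[\cite{Ca77}]\label{thm:carter}
If a Killing $2$-tensor $K$ commutes pointwise with the Ricci
endomorphism, then $\dv(K\nabla)$ commutes with $\Delta$. In particular,
this holds for all $K\in\cK$ on a surface or an Einstein manifold.
\end{thm}

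\subsection{The pointwise Weyl law}
In local coordinates, with $D=-i\partial$, define
\[
 e_{\alpha,\beta}(x)=h^m(hD_x)^\alpha(-hD_y)^\beta E(x,y)\big|_{y=x}.
\]
The next result is due to H\"ormander \cite{H68} for $\alpha=\beta=0$. For
derivatives see \cite{Xu04} and \cite[(4), (5)]{CH18}.

\begin{thm}[\cite{H68,Xu04,CH18}]\label{thm:weyl}
For all multi-indices $\alpha,\beta$,
\[
 e_{\alpha,\beta}(x)=\frac1{(2\pi)^m}\int_{|\xi|_{g_x}<1}
 \xi^{\alpha+\beta}\frac{d\xi}{\sqrt{\det g_x}}+O(h).
\]
The estimate is locally uniform in a fixed chart, and uniform in $x\in M$
for normal coordinates centered at $x$.
\end{thm}

We note two consequences. First, for small $h$ the matrix
$(e_{\gamma,\beta})_{|\gamma|,|\beta|\le2}$ has a uniformly bounded
inverse, since its limit is a Gram matrix of monomials. Second, if $1_j$
denotes the $j$th unit multi-index, then
\begin{equation}\label{eq:de}
 D_je_{\alpha,\beta}
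 =h^{-1}(e_{\alpha+1_j,\beta}-e_{\alpha,\beta+1_j})=O(1).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For a pair $w=(B,b)$ of a smooth real symmetric $2$-tensor and a smooth
real function, put
\[
 L_w=h^2\dv(B\nabla)+b .
\]
The commutator $[L_w,E]$ has the kernel
$G_w(x,y)=(L_{w,x}-L_{w,y})E(x,y)$. We write $\|\cdot\|$ for the supremum
norm and $\|w\|_k=\sum_{j\le k}\|h^j\nabla^jw\|$. For an integer $k_*$, to
be fixed in Lemma~\ref{lem:slow}, set
\[
 [w]=h^{m-1}\sum_{j+k\le k_*}h^{j+k}
 \big\|\nabla_x^j\nabla_y^kG_w|_{y=x}\big\|,
 \qquad \cN(w)=\|w\|+[w].
\]
Thus $[w]=0$ if $L_w$ commutes with $E$. The case $[w]\ne0$ will be needed
in Section~\ref{sec:surface}. In the next two lemmas $h$ is small, and the
constants are independent of $h$ and $w$. We first show that $w$ varies
slowly on the scale $h$.

\begin{lem}\label{lem:slow}
There are $k_*\ge5$ and $\delta\in(0,1)$, depending only on $m$, such that
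\[
 \|h^j\nabla^jw\|\le Ch^\delta\cN(w)\qquad(j=1,2,3).
\]
\end{lem}

\begin{proof}
We use the Landau-Kolmogorov interpolation inequality in the form
\begin{equation}\label{eq:interp}
 \|h^j\nabla^jw\|\le C\|w\|^{1-j/k}
 \big(h^k\|w\|+\|h^k\nabla^kw\|\big)^{j/k}\qquad(0<j<k).
\end{equation}

\emph{Step 1.} In a chart write
$L_w=\sum_{|\gamma|\le2}a_\gamma(hD)^\gamma$. The coefficients $a_\gamma$
and the components of $\tilde w=(B,h\dv B,b)$ are linear combinations of
each other, with uniformly smooth coefficients. Let $3\le k\le k_*-2$.
Apply $(hD_x)^\alpha(-hD_y)^\beta$ to $h^mG_w$, where $|\alpha|=k$ and
$|\beta|\le2$, and put $y=x$. This gives
\[
 \sum_{|\gamma|\le2}\big((hD)^\alpha a_\gamma\big)e_{\gamma,\beta}
 =O\big(\|\tilde w\|_{k-1}+h[w]\big),
\]
because at most two derivatives fall on the coefficients of $L_{w,y}$.
Inverting the matrix $(e_{\gamma,\beta})$ and using \eqref{eq:interp} for
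$\tilde w$, we obtain
$\|w\|_k\le C(\|\tilde w\|+h[w])\le C(\|w\|_1+h[w])$. A second use of
\eqref{eq:interp} yields
\begin{equation}\label{eq:bernstein}
 \|w\|_k\le C\cN(w)\qquad(k\le k_*-2).
\end{equation}

\emph{Step 2.} On $\R^m$ let $L^0_w=\partial_jB^{jk}\partial_k+b$, and
define
\[
 (P_\alpha w)(y)=\partial_x^\alpha
 \big((L^0_{w,x}-L^0_{w,y})K^{(m)}(x-y)\big)\big|_{x=y}.
\]
Each $P_\alpha$ is a linear differential operator with constant
coefficients. We claim that, for $q\in\C^m\setminus\{0\}$, no nonzero
complex pair $w=(B_0,b_0)e^{iq\cdot x}$ is annihilated by all the
$P_\alpha$. For such a pair put
\[
 r(\xi)=b_0-B_0(\xi+q,\xi),\qquad
 F(z)=\int_{|\xi|<1}r(\xi)e^{iz\cdot\xi}\,d\xi .
\]
By analyticity, the equations $P_\alpha w=0$ say that
$e^{iq\cdot z}F(z)=F(-z)$ for all $z$. If $q$ is real, the Fourier
transforms of the two sides are supported in different unit balls. So $r$
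vanishes on an open set. If $q$ is not real, take $z\in\R^m$ with
$\operatorname{Im}q\cdot z>0$. The function $f(t)=F(-tz)$ is entire of
exponential type, is bounded on $\R$, and decays exponentially as
$t\to+\infty$. A nonzero function with the first two properties satisfies
$\int_\R(1+t^2)^{-1}\log|f|\,dt>-\infty$ \cite[Chapter III]{Ko88}. Hence
$f=0$, and $F$ vanishes on a half-space. In both cases $r=0$, so $B_0=0$
and $b_0=0$. This proves the claim.

Consider the matrix of polynomials in $q$ whose rows are the symbols of
the $P_\alpha$. By the claim, its maximal minors have no common zero other
than $0$. By the Nullstellensatz, the ideal they generate contains all
monomials of some degree $d\ge4$. Cramer's rule now gives identities
\begin{equation}\label{eq:null}
 \partial^\beta w=\sum_\alpha Q_{\beta\alpha}P_\alpha w\qquad(|\beta|=d),
\end{equation}
valid for all smooth $w$. The sums are finite, and the $Q_{\beta\alpha}$
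are differential operators with constant coefficients.

\emph{Step 3.} Take normal coordinates at any point of $M$ and magnify
them by $1/h$. Then $L_w$ becomes $L^0_w$ plus $h$ times a first order
operator whose coefficients are linear in $B$. By Theorem~\ref{thm:weyl},
each derivative of $h^mE$ at $(0,0)$ differs from that of $K^{(m)}(x-y)$
by $O(h)$. Hence the right-hand side of \eqref{eq:null} at the origin is a
fixed linear combination of derivatives of $h^mG_w$ of order at most
$k_0$, up to an error $O(h\|w\|_{k_0})$. Here $k_0\ge d$ depends only on
$m$. Fix $k_*=k_0+2$. By \eqref{eq:bernstein} we get
$\|h^d\nabla^dw\|\le Ch\cN(w)$, and \eqref{eq:interp} gives the lemma with
$\delta=1/d$.
\end{proof}

Next we show that $B-bI$ is close to a Killing tensor.

\begin{lem}\label{lem:killing}
After decreasing $\delta$, we can write $(1-\Pi)(B-bI)=Z_1+Z_2$ with
\[
 \|Z_1\|\le Ch^\delta\cN(w),\qquad \|Z_2\|_{C^{1/2}}\le C[w].
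\]
Consequently,
\begin{equation}\label{eq:coercive}
 \cN(w)\le C(\|b\|+[w])\qquad\text{if }\Pi B=0 .
\end{equation}
\end{lem}

\begin{proof}
Write $L=L_w$, $\cN=\cN(w)$, $Z=B-bI$ and $l=b-B(\xi,\xi)$. Let $\varphi$
be smooth and supported in a fixed compact subset of a chart, and let
$|\alpha|=3$. Put $Q=\varphi\,(hD)^\alpha$ and $q=\varphi\,\xi^\alpha$.
Since $E$ has finite rank and a smooth kernel,
\begin{equation}\label{eq:trace}
 h^{m-1}\tr([Q,L]E)=h^{m-1}\tr(Q[L,E])=O\big([w]\|\varphi\|_{L^1}\big).
\end{equation}
We have $[Q,L]=[\varphi,L](hD)^\alpha+\varphi[(hD)^\alpha,L]$. Integrating
by parts in the first term and using Leibniz's rule in the second, we see
that the left-hand side of \eqref{eq:trace} equals
\begin{multline*}
 -i\int B^{jk}\partial_j\varphi\,(e_{\alpha,1_k}+e_{\alpha+1_k,0})\\
 +\sum_{|\gamma|\le2}\ \sum_{0<\beta\le\alpha}\binom\alpha\beta\frac1h
 \int\varphi\,\big((hD)^\beta a_\gamma\big)\,e_{\alpha-\beta+\gamma,0}.
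\end{multline*}
In the first integral, and in the terms with $|\beta|=1$ and
$|\gamma|\ne1$, we replace each $e$ by its limit. By
Theorem~\ref{thm:weyl} and Lemma~\ref{lem:slow}, the error is
$O(h^\delta\cN\|\varphi\|_{W^{1,1}})$. The resulting expressions add up to
\begin{equation}\label{eq:poisson}
 \frac{-i}{(2\pi)^m}\int_{|\xi|<1}
 (\partial_\xi q\cdot\partial_xl-\partial_xq\cdot\partial_\xi l)\,dx\,d\xi .
\end{equation}
In each remaining term we integrate by parts once. This cancels the factor
$1/h$ and leaves $(hD)^{\beta'}a_\gamma$ with $|\beta'|=|\beta|-1$. That
function is $O(h^\delta\cN)$ by Lemma~\ref{lem:slow}, because either
$|\beta'|\ge1$, or $|\gamma|=1$ and $a_\gamma$ is linear in $hB$ and
$h\partial B$. By \eqref{eq:de}, these terms are also
$O(h^\delta\cN\|\varphi\|_{W^{1,1}})$.

By Stokes' theorem, \eqref{eq:poisson} is a nonzero constant times
$\int_{S^*M}q\,Xl$, with respect to the Liouville measure. On $S^*M$ we
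have $l=-Z(\xi,\xi)$, so $Xl=-(\cD Z)(\xi,\xi,\xi)$. Integration over the
unit sphere defines an inner product on cubic forms. Using a partition of
unity, we conclude that for every smooth symmetric $3$-tensor $S$,
\[
 \Big|\int\bra\cD Z,S\ket\Big|
 \le Ch^\delta\cN\|S\|_{W^{1,1}}+C[w]\|S\|_{L^1}.
\]
By the Hahn-Banach theorem, $\cD Z=\nabla^*F_0+F_1+F_2$ with
$\|F_0\|_{L^\infty}+\|F_1\|_{L^\infty}\le Ch^\delta\cN$ and
$\|F_2\|_{L^\infty}\le C[w]$. Put $Z_1=R(\nabla^*F_0+F_1)$ and $Z_2=RF_2$.
Their sum is $(1-\Pi)Z$ by \eqref{eq:R}. For $2m<p<\infty$, the operator
$R$ maps $W^{-1,p}$ to $L^p$, and $L^p$ to $W^{1,p}\subset C^{1/2}$. This
gives the bound on $Z_2$, and $\|Z_1\|_{L^p}\le C_ph^\delta\cN$.

By Lemma~\ref{lem:slow} we have $\|Z\|_{C^{1/2}}\le Ch^{-1/2}\cN$, so the
same bound holds for $Z_1=(1-\Pi)Z-Z_2$. Averaging over balls of radius
$r$, we get
\[
 \|Z_1\|\le C_p\big(r^{-m/p}h^\delta+r^{1/2}h^{-1/2}\big)\cN .
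\]
For $r=h^{1+\delta}$ and $p$ large, this is $O(h^{\delta/2}\cN)$. Finally,
if $\Pi B=0$, then
\begin{equation}\label{eq:B}
 B=Z_1+Z_2+(1-\Pi)(bI).
\end{equation}
Absorbing the contribution of $Z_1$ gives \eqref{eq:coercive}.
\end{proof}

We now obtain the missing a priori bound on $g'$. Here we use that $E$
projects onto the \emph{lowest} eigenspaces of both operators. Call $A$
\emph{normalized} if the mean value of $\tr A$ is $m$.

\begin{lem}\label{lem:close}
Let $h\to0$ along a sequence, and let $A=A_h\in\cM_\la$ be normalized.
Then $\|A-I\|_2\to0$.
\end{lem}

\begin{proof}
For small $h$ the process has more than one point, so $\la'>0$. It
suffices to prove the assertion with $g'$ scaled instead so that
$\la'=\la$, since the mean of $\tr A$ then tends to $m$. Put $b=h^2V(A)$
and $w=(A,b)$. By Lemma~\ref{lem:law}, $[w]=0$ and
\begin{equation}\label{eq:order}
 0\le-L_w\le1\ \text{ on }W_{\le\la},\qquad
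 -L_w\ge1\ \text{ on }W_{\le\la}^\perp .
\end{equation}

Take any points $x_h\in M$, normal coordinates centered at $x_h$, and
$\xi\in\R^m$ with $|\xi|\ne1$. Let $f$ be the $L^2$-normalized multiple of
$\chi(x/r)e^{i\xi\cdot x/h}$, where $\chi$ is a fixed bump function and
$r=h^{1-\delta/2}$. By Lemma~\ref{lem:slow}, $w$ varies by $o(\|w\|)$ on
the support of $f$. Therefore
\[
 \bra-L_wf,f\ket=A_{x_h}(\xi,\xi)-b(x_h)+o(\|w\|).
\]
Also $\|(h^2\Delta+|\xi|^2)f\|_{L^2}\to0$. By the spectral theorem,
$(1-E)f\to0$ if $|\xi|<1$ and $Ef\to0$ if $|\xi|>1$, in the norm
$\|f\|_{L^2}+\|h\nabla f\|_{L^2}$. In this norm the quadratic form of
$L_w$ is bounded by $C\|w\|$. So \eqref{eq:order} gives, up to errors
$o(1+\|w\|)$,
\begin{align*}
 0\le A_{x_h}(\xi,\xi)-b(x_h)&\le1\qquad(|\xi|<1),\\
 A_{x_h}(\xi,\xi)-b(x_h)&\ge1\qquad(|\xi|>1).
\end{align*}

Suppose that $\|w\|\to\infty$ along a subsequence, and let $x_h$ maximize
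$|w|$. By the first line, every limit point of $w(x_h)/\|w\|$ is zero,
which is absurd. Thus $\|w\|$ is bounded, and $h\nabla A$ and
$h^2\nabla^2A$ tend to zero uniformly by Lemma~\ref{lem:slow}.

For arbitrary $x_h$, the two lines now show that each limit point of
$w(x_h)$ has the form $((1+b_*)I,b_*)$ with $-1\le b_*\le0$. If $b_*>-1$,
then $A_{x_h}$ stays uniformly positive definite, and \eqref{eq:V} gives
$b_*=0$. Hence the interval $b(M)$ lies within $o(1)$ of $\{-1,0\}$. It
contains $0$, because $\int bu=0$ by \eqref{eq:V}. So $b\to0$ and $A\to I$
uniformly.
\end{proof}

By \eqref{eq:V}, $h^2V(A)$ is a smooth function of
$(A,h\nabla A,h^2\nabla^2A)$, independent of $h$, which vanishes when its
last two arguments do. Hence, if $\|A'-I\|_2\to0$ and $\|A''-I\|_2\to0$,
then $B=A'-A''$ satisfies
\begin{equation}\label{eq:Vdiff}
 h^2\|V(A')-V(A'')\|\le
 o(1)\|B\|+C\big(\|h\nabla B\|+\|h^2\nabla^2B\|\big).
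\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that along a sequence $h\to0$ there are $A'\ne A''$ in $\cM_\la$
with $\Pi A'=\Pi A''$. Since $I\in\cK$, their traces have the same mean,
so we may assume that both are normalized. Put
\[
 w=(B,b)=\big(A'-A'',\ h^2V(A')-h^2V(A'')\big).
\]
Then $\Pi B=0$, and $[w]=0$ by Lemma~\ref{lem:law}. By
Lemma~\ref{lem:close}, \eqref{eq:Vdiff} and Lemma~\ref{lem:slow}, we have
$\|b\|=o(\|w\|)$. Now \eqref{eq:coercive} gives $w=0$ for small $h$, a
contradiction.

If $\cK=\R I$ and $A\in\cM_\la$, then $\Pi A=cI=\Pi(cI)$ for some $c>0$.
Injectivity gives $A=cI$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:einstein} and
\ref{thm:surface}}\label{sec:surface}

Lemma~\ref{lem:killing} gives no information on the common part of $B$ and
$bI$, which corresponds to \eqref{eq:prolate}. This part appears one order
later in $h$. Put
\[
 H=\frac{-h^2\Delta-1}{2h},
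\]
so that $E$ is the spectral projection of $H$ for $(-\infty,0]$.

\begin{lem}\label{lem:defect}
Let $v$ range over a bounded subset of $C^\infty(M,\R)$, and put
$w^0=(vI,\,v+\frac12h^2\Delta v)$. Then $L_{w^0}=-h(vH+Hv)$ and
$[w^0]=O(h)$.
\end{lem}

\begin{proof}
The first assertion follows from Leibniz's rule. It implies
\[
 G_{w^0}=\tfrac12(h^2\Delta_x+h^2\Delta_y+2)
 \big((v(x)-v(y))E(x,y)\big).
\]
In normal coordinates at $p$, magnified by $1/h$, Theorem~\ref{thm:weyl}
shows that each derivative of $h^mG_{w^0}$ at $(0,0)$ agrees up to
$O(h^2)$ with that of
\[
 h\,(\Delta_z+1)\big(dv_p(z)K^{(m)}(z)\big),\qquad z=x-y,
\]
where $\Delta_z$ is the Euclidean Laplacian. This function is zero,
because the Fourier transform of $z_jK^{(m)}(z)$ is supported on the unit
sphere.
\end{proof}

The next lemma rests on the spectral measure of a coherent state, an
object studied by Paul and Uribe \cite{PU96}. We derive the few properties
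that we need from the semiclassical calculus and Egorov's theorem
\cite{Zw12}.

\begin{lem}\label{lem:geodesic}
Suppose that, along a sequence $h\to0$, the projection $E$ commutes with
\[
 \cL=\tfrac12(v_hH+Hv_h)+L_{w_h},
\]
where the real functions $v_h$ converge in $C^\infty(M)$ to a nonconstant
$v$, and the pairs $w_h$ converge uniformly. Then there is $\omega>0$ such
that, on $S^*M$,
\begin{equation}\label{eq:ode}
 \Phi_{2\pi/\omega}=\mathrm{id},\qquad X^3v+\omega^2Xv=0 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: wave packets along a geodesic.} Fix
$z=(x_0,\xi_0)\in S^*M$. Let $\psi$ be the normalized coherent state
proportional to $e^{i\xi_0\cdot x/h-|x|^2/2h}$ in normal coordinates at
$x_0$, cut off away from $x_0$. After a change of size $O(h^\infty)$, we
may assume that $\psi\in W_{\le2\la}$. Put $U(t)=e^{-itH}$. For
$a\in C_c^\infty(T^*M)$, Egorov's theorem says that
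$U(-t)\Op(a)U(t)=\Op(a\circ\Phi_t)+O(h)$ in operator norm. Hence, locally
uniformly in $t$,
\begin{equation}\label{eq:egorov}
 \big\|(\Op(a)-a(\Phi_tz))^jU(t)\psi\big\|_{L^2}=O(h^{j/2})
 \qquad(j=1,2).
\end{equation}

Let $F(t)=\bra U(t)\psi,\psi\ket$. For a small $t_0>0$, choose a real $a$
with $a(\Phi_tz)=t$ for $|t|\le t_0$, and take $Q=\Op(a)$ self-adjoint.
Insert $t^2=Q^2-2Q(Q-t)+(Q-t)^2$ into $t^2F(t)$. By \eqref{eq:egorov} we
get $|F(t)|\le C(1+t^2/h)^{-1}$ for $|t|\le t_0$. In the variable
$y=x/\sqrt h$, and after removal of the factor $e^{i\xi_0\cdot x/h}$, the
operator $\sqrt hH$ acts on translates of the Gaussian as
$\xi_0\cdot D_y+O(\sqrt h)$. Duhamel's formula therefore gives
$F(\sqrt h\,t)\to e^{-t^2/4}$.

Let $\mu_h$ be $h^{-1/2}$ times the spectral measure of $H$ in the state
$\psi$, and write $\hat\theta(s)=\int\theta(t)e^{-its}dt$. Take a nonzero
$\chi\in C_c^\infty(-t_0,t_0)$ with $\hat\chi\ge0$. The integral
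\[
 \int\hat\chi(s-s_0)\,d\mu_h(s)=h^{-1/2}\int\chi(t)e^{its_0}F(t)\,dt
\]
is bounded uniformly in $h$ and $s_0$, and has a positive limit for
$s_0=0$. Thus the $\mu_h$ are uniformly bounded on unit intervals. Along a
subsequence, $\mu_h\to\mu\ne0$ and
$\mathbf 1_{(-\infty,0]}\mu_h\to\varrho\mu$ vaguely. Here $\varrho=1$ on
$(-\infty,0)$, $\varrho=0$ on $(0,\infty)$, and $\varrho(0)\in[0,1]$.

For $\theta\in C_c^\infty(\R)$ put
\[
 J\theta=h^{-1/4}\int\theta(t)U(t)\psi\,dt=h^{-1/4}\hat\theta(H)\psi .
\]
Then $HJ\theta=JD_t\theta$. For $\theta,\zeta\in C_c^\infty(\R)$,
\[
 \bra J\theta,J\zeta\ket\to\int\hat\theta\,\overline{\hat\zeta}\,d\mu,
 \qquad
 \bra J\theta,EJ\zeta\ket\to
 \int\hat\theta\,\overline{\hat\zeta}\,\varrho\,d\mu .
\]
By \eqref{eq:egorov} and the triangle inequality,
\begin{equation}\label{eq:J}
 \Op(a)J\theta=J\big(a(\Phi_tz)\theta\big)+O_{L^2}(h^{1/4}).
\end{equation}
Since $J\theta\in W_{\le2\la}$, this also holds for semiclassical
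differential operators with uniformly smooth coefficients and principal
symbol $a$.

Let $\omega\in\R$, and suppose that on every compact interval
$e^{i\omega t}$ has the form $a(\Phi_tz)$ for some such symbol. Applying
\eqref{eq:J} to $a$ and to $|a|^2$, we get
\[
 \bra J(e^{i\omega t}\theta),J(e^{i\omega t}\zeta)\ket
 =\bra J\theta,J\zeta\ket+o(1).
\]
The products $\hat\theta\,\overline{\hat\zeta}$ span a dense subspace of
the Schwartz space, so $\mu$ is invariant under translation by $\omega$.
If the orbit of $z$ is not periodic, this holds for all $\omega$, and
$\mu$ is a multiple of Lebesgue measure. If it has minimal period $T$, it
holds for $\omega=2\pi/T$.

\emph{Step 2: the limit of the commutation relation.} Let $(B,b)$ be the
limit of $w_h$. Denote by $v(t)$ and $c(t)$ the values of $v$ and of
$b-B(\xi,\xi)$ at $\Phi_tz$. Put
\[
 \ell=v(t)D_t-\tfrac i2v'(t)+c(t).
\]
We pass to the limit in
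$\bra\cL J\theta,EJ\zeta\ket=\bra EJ\theta,\cL J\zeta\ket$. We have
$\frac12(v_hH+Hv_h)=v_hH+\frac12[H,v_h]$, and $[H,v_h]$ is a semiclassical
differential operator whose principal symbol is $-iXv_h$ on $S^*M$. So
\eqref{eq:J} applies to this part of $\cL$. The form of $L_w$ on
$W_{\le2\la}$ is bounded by $C\|w\|$. We may therefore replace $w_h$ by a
fixed smooth approximation of $(B,b)$, apply \eqref{eq:J}, and then let
the approximation converge uniformly. The result is
\begin{equation}\label{eq:comm}
 \int\Big(\widehat{\ell\theta}\;\overline{\hat\zeta}
 -\hat\theta\;\overline{\widehat{\ell\zeta}}\Big)\varrho\,d\mu=0 .
\end{equation}

\emph{Step 3: the function $v$ on one geodesic.} Suppose first that the
orbit is not periodic. Then \eqref{eq:comm} says that $\ell$ commutes
weakly with the projection of $L^2(\R)$ onto negative frequencies. Off the
diagonal, the kernel of this projection is a multiple of $1/(t-t')$. Hence
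\[
 i\Big(\frac{v(t)-v(t')}{(t-t')^2}-\frac{v'(t)+v'(t')}{2(t-t')}\Big)
 +\frac{c(t)-c(t')}{t-t'}=0\qquad(t\ne t').
\]
The imaginary part gives $2(v(t)-v(t'))=(t-t')(v'(t)+v'(t'))$.
Differentiating twice in $t$, we get $v'''=0$. Since $v(t)$ is bounded, it
is constant.

Suppose next that the minimal period is $2\pi/\omega$. Let $v_n$ and $c_n$
be the Fourier coefficients of $v(t)$ and $c(t)$. Translating $\theta$ and
$\zeta$ together, we see that \eqref{eq:comm} holds for all translates of
the pair $(v,c)$. Taking the $n$th Fourier coefficient in the translation
parameter, and using the periodicity of $\mu$, we obtain
\[
 \int\Big(v_n\big(s-\tfrac{n\omega}2\big)+c_n\Big)
 \big(\varrho(s)-\varrho(s-n\omega)\big)\,
 \hat\theta(s-n\omega)\overline{\hat\zeta(s)}\,d\mu(s)=0 .
\]
So the affine function $v_n(s-n\omega/2)+c_n$ vanishes $\mu$-a.e.\ on the
set where $\varrho(s)\ne\varrho(s-n\omega)$. Let $n\ge2$. This set
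contains $(0,n\omega)$ and at least one of its endpoints. Hence it
contains two disjoint half-open intervals of length $\omega$, and each has
positive $\mu$-measure. The affine function has two zeros, so $v_n=0$.
Since $v$ is real, it follows that $v'''+\omega^2v'=0$.

\emph{Step 4: all geodesics.} By Step 3, each point of the open set
$\Omega=\{Xv\ne0\}\subset S^*M$ is periodic, and its minimal period $T$
satisfies $(2\pi/T)^2=-X^3v/Xv$. Thus $T$ is smooth on $\Omega$. A smooth
family of closed geodesics has constant length, so $T$ is locally
constant. If $dv_x\ne0$, then $\Omega\cap S_x^*M$ consists of two open
hemispheres exchanged by time reversal, and $T$ takes a single value $T_x$
on it.

Fix such an $x$. On each geodesic starting in $\Omega\cap S_x^*M$, the
function $v$ is a nonconstant sinusoid. The points $y$ of these geodesics
at which $v'\ne0$ are dense in $M$, and they satisfy $T_y=T_x$. Hence
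\eqref{eq:ode} holds with $\omega=2\pi/T_x$ on a dense subset of $S^*M$,
and everywhere by continuity.
\end{proof}

The second equation in \eqref{eq:ode} is a symmetrized relative of the
third order equations considered by Tanno \cite{Ta78}. We solve it on
surfaces.

\begin{lem}\label{lem:round}
Let $m=2$. If $X^3v+\omega^2Xv=0$ for some $\omega>0$ and some nonconstant
$v\in C^\infty(M,\R)$, then $g$ has constant positive curvature.
\end{lem}

\begin{proof}
By scaling and passing to a double cover, we may assume that $\omega=1$
and that $M$ is oriented. Let $\kappa$ be the Gaussian curvature and
$S=\nabla^2v$. The equation prescribes the symmetrization of $\nabla S$,
and the Ricci identity gives
$\nabla_kS_{ij}-\nabla_iS_{kj}=\kappa(v_ig_{jk}-v_kg_{ij})$. Together they
determine
\begin{equation}\label{eq:third}
 \nabla_kS_{ij}=-\frac{2\kappa+1}3\,v_kg_{ij}
 +\frac{\kappa-1}3\,(v_ig_{jk}+v_jg_{ik}).
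\end{equation}
Take components in the frame $f_\pm=(f_1\mp if_2)/\sqrt2$, where
$(f_1,f_2)$ is an oriented orthonormal frame. Then $\nabla_+S_{++}=0$ and
$\nabla_-S_{++}=\frac23(\kappa-1)v_+$. The Ricci identity
$(\nabla_-\nabla_+-\nabla_+\nabla_-)S_{++}=2\kappa S_{++}$ becomes
\begin{equation}\label{eq:integrability}
 (4\kappa-1)S_{++}+\kappa_+v_+=0 .
\end{equation}
By the complex conjugate of this identity,
$\Theta=(4\kappa-1)(v_-f_+)^{\otimes4}$ is a holomorphic section of
$(T^{1,0}M)^{\otimes4}$. Here $v_-f_+$ is the $(1,0)$ part of $\nabla v$.
The set $\{dv\ne0\}$ is dense, since by the equation along geodesics $v$
cannot be constant on an open set. So if $\Theta=0$, then $\kappa=1/4$ and
we are done.

Otherwise the zeros of $\Theta$ are isolated. Let $p$ be a maximum point
of $v$. On a punctured neighborhood of $p$, neither $\nabla v$ nor the
real function $4\kappa-1$ vanishes, and $\nabla v$ has index one. Thus
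$\Theta$ vanishes to order exactly four at $p$. Since
$|\nabla v|=O(d_g(p,\cdot))$, this forces $4\kappa(p)\ne1$. By
\eqref{eq:integrability}, $S_p$ is a multiple of $g_p$. Solving the
equation along the geodesics from $p$, we may assume after an affine
change of $v$ that $v=\cos t$ on each of them.

Along one of these geodesics, let $r''+\kappa r=0$, $r(0)=0$, $r'(0)=1$.
Before the first positive zero of $r$, the Hessian of $v$ in the normal
direction is $-(r'/r)\sin t$. Put $y=\cos t-(r'/r)\sin t$. Direct
differentiation and \eqref{eq:third} give, respectively,
\[
 y'=(\kappa-1)\sin t-yr'/r,\qquad y'=\tfrac23(\kappa-1)\sin t .
\]
Hence $y'=2yr'/r$ and $y=cr^2$, where $c=(\kappa(p)-1)/3$ is found by
letting $t\to0$. It follows that $(r^{-2}\sin^2t)'=2c\sin t$, that is,
\[
 r^2\big(1+2c(1-\cos t)\big)=\sin^2t .
\]
Since $1+4c=(4\kappa(p)-1)/3\ne0$, the first positive zero of $r$ is
$\pi$, and $r'(\pi)^2=1/(1+4c)$. So all geodesics from $p$ meet at time
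$\pi$. The map from initial to final velocity is an injective map between
unit circles, with constant speed $|r'(\pi)|$. This speed must be one.
Therefore $c=0$, $r=\sin t$ and $\kappa=1$.
\end{proof}

We can now finish the proofs.

\begin{proof}[Proof of Theorem~\ref{thm:einstein}]
If $A$ is a positive definite Killing tensor with constant determinant,
then $\Delta_{g'}=\dv(A\nabla)$ commutes with $\Delta$ by
Theorem~\ref{thm:carter}. So the converse assertion follows from
Example~\ref{ex:fail}.

Suppose that along a sequence $h\to0$ there are normalized $A\in\cM_\la$,
none of which is a Killing tensor with constant determinant. Put
\[
 K=\Pi A,\qquad B=A-K,\qquad w=(B,h^2V(A)).
\]
By Lemma~\ref{lem:close}, $K\to I$ in $C^\infty$. By Lemma~\ref{lem:law}
and Theorem~\ref{thm:carter}, $L_w$ commutes with $E$. Thus
\eqref{eq:coercive} gives
\begin{equation}\label{eq:wV}
 \|w\|\le Ch^2\|V(A)\| .
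\end{equation}

\emph{The homogeneous case.} Fix a small $h$. Since the matrix
$(e_{\gamma,\beta})_{|\gamma|,|\beta|\le2}$ is invertible, a second order
operator is determined by its restriction to $W_{\le\la}$. So the pairs
$w'$ with $[L_{w'},E]=0$ form a finite-dimensional representation of the
compact isometry group. It contains $(A,h^2V(A))$. The function $u$ lies
in the finite-dimensional representation $W_{\le\la}$. Hence, along any
orbit of a one-parameter group of isometries, $u$ and $\det A$ are
real-valued finite sums of exponentials $e^{i\tau t}$ with $\tau\in\R$.
The largest frequency of such a sum is nonnegative, and largest
frequencies add under multiplication. Since $u^4\det A=1$, both functions
are constant on the orbit, and so on $M$ by homogeneity. Then $V(A)=0$,
and \eqref{eq:wV} gives $A=K$. This is a contradiction.

\emph{The remaining cases.} By \eqref{eq:Vdiff} and Lemma~\ref{lem:slow},
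we have $h^2\|V(A)-V(K)\|=o(\|w\|)$. Put $\eta=\|\nabla\det K\|$, so that
$\eta\to0$. The functions $\det K$ lie in a fixed finite-dimensional
subspace of $C^\infty(M)$. Therefore \eqref{eq:wV} and \eqref{eq:V} give
\[
 \|w\|\le Ch^2\|V(K)\|\le Ch^2\eta .
\]
If $\eta=0$, then $A=K$ has constant determinant, which was excluded. So
$\eta>0$. After subtraction of its mean, $\eta^{-1}\det K$ converges in
$C^\infty$ along a subsequence to a nonconstant function $f$. By
\eqref{eq:V},
\[
 v_h:=V(K)/\eta\ \longrightarrow\ v:=\tfrac14\Delta f
 \quad\text{in }C^\infty(M),
\]
and $v$ is nonconstant.

Let $w^0$ be the pair of Lemma~\ref{lem:defect} for $v_h$. Define
$w^1=(B^1,b^1)$ by
\[
 B^1=\frac B{h^2\eta}-(1-\Pi)(v_hI),\qquad
 b^1=\frac{V(A)-V(K)}\eta-\frac{h^2}2\Delta v_h .
\]
Then $\Pi B^1=0$ and $w^0+w^1=w/(h^2\eta)+(\Pi(v_hI),0)$. By
Theorem~\ref{thm:carter}, $L_{w^0}+L_{w^1}$ commutes with $E$. Hence
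$[w^1]=[w^0]=O(h)$.

Lemma~\ref{lem:slow} gives $\|B\|_{C^2}\le Ch^{-2}\|w\|\le C\eta$. So $A$
and $K$ both tend to $I$ in $C^2$, and $\|V(A)-V(K)\|\le C\|B\|_{C^2}$.
Applying Lemma~\ref{lem:slow} to $w^1$, we find
\[
 \|b^1\|\le Ch^2\big(1+\|B^1\|_{C^2}\big)
 \le C\big(h^2+h^\delta\cN(w^1)\big).
\]
Now \eqref{eq:coercive} yields $\cN(w^1)=O(h)$, and so $\|b^1\|=o(h)$. By
\eqref{eq:B}, $B^1/h$ is the sum of a term tending uniformly to zero and a
term bounded in $C^{1/2}$. Thus $w^1/h$ converges uniformly along a
subsequence.

Lemma~\ref{lem:geodesic} therefore applies to
$\cL=-(L_{w^0}+L_{w^1})/(2h)$. It shows that all geodesics are periodic,
which is a contradiction in case (2). In case (1), Lemma~\ref{lem:round}
shows that $M$ is a round sphere or a round projective plane. Both are
homogeneous, and that case has been settled above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
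A flat surface is a torus or a Klein bottle. Its holonomy preserves a
line, so it has a parallel symmetric tensor $P\notin\R I$. By
Theorem~\ref{thm:einstein}, $I+sP\in\cM_\la$ for small $s$.

Conversely, let $\la$ be large, and suppose that $A\in\cM_\la$ is not a
constant multiple of $I$. By Theorem~\ref{thm:einstein}, $A$ is a Killing
tensor with constant determinant. So the open set $\Omega$ on which its
eigenvalues $a_1\le a_2$ are distinct is nonempty. Let $(f_1,f_2)$ be a
local orthonormal eigenframe on $\Omega$. The equations
$(\nabla_{f_j}A)(f_j,f_j)=0$ give $f_j(a_j)=0$. Since $a_1a_2$ is a
positive constant, both eigenvalues are locally constant on $\Omega$. Each
component of $\Omega$ is then closed, and $\Omega=M$. The equation
\[
 (\nabla_{f_2}A)(f_1,f_1)+2(\nabla_{f_1}A)(f_1,f_2)=0
\]
now reads $(a_1-a_2)\,g(\nabla_{f_1}f_1,f_2)=0$, and the same holds with
the indices exchanged. Hence the frame is parallel, and $g$ is flat.
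\end{proof}

\section{Concluding remarks}
Our proofs use only the first two correlation measures of the DPP. They
leave the following questions open.

\begin{enumerate}
\item For an arbitrary $g$ and large $\la$, does $A\in\cM_\la$ imply that
$\Delta_{g'}$ commutes with $\Delta_g$? We used the Einstein condition
only through Theorem~\ref{thm:carter}.

\item How does the threshold $\Lambda$ depend on the geometry? Some
threshold is needed, since for $\la<\la_1$ the process is a single uniform
point and only sees the normalized volume measure.

\item Does the harmonic ensemble of large degree determine the metric on
$\SS^{2k}$ for $k\ge2$? By Theorem~\ref{thm:einstein} and
Lemma~\ref{lem:close}, this is equivalent to an algebraic question: is $I$
isolated among the Killing tensors of determinant one?
\end{enumerate}

\end{document}
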